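# Age of Computing: The Value of Feedback in Two-Stage FCFS Networks with a Hard Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Computing (AoC) of Chen, Zhuang and Yang measures the freshness of offloaded tasks that have deadlines. For a transmitter followed by a computational node, their analysis treats arrivals as exogenous and tunes only the arrival rate. We ask how much more a source can gain by choosing each release time from feedback.

We consider one source, two first-come, first-served (FCFS) queues, and a hard deadline $w$. Late tasks are served but do not count. Transmission and computation delays are unknown before release and form i.i.d. pairs with an arbitrary joint law and finite second moments.

We prove that no release policy has more than four times the computation throughput of the best Poisson source. The best Poisson source also has average AoC at most four times the optimum plus $\min\{4w,6\ell\}$, where $\ell$ is the mean total service time. Both factors of four are sharp, and no other open-loop source has a better factor: we construct networks in which every open-loop source loses a factor arbitrarily close to four in both metrics. On parallel dependency graphs with correlated service times, Poisson sources can lose an unbounded factor.

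## I. Introduction

In a communication and computation cooperative network, a task crosses a link and is then processed at a computational node. Its result is often useless after a deadline. Chen, Zhuang and Yang [1] introduced the Age of Computing for this setting. Under a hard deadline, the AoC is the time since the release of the newest task that finished on time. The computation throughput is the rate of such tasks.

For the point-to-point network, [1] gives general expressions and approximations for both metrics and optimizes the rate of a Poisson source. It does not bound what a better source could achieve. A source with feedback can stop sending when a backlog forms, and it can overlap the transmission of one task with the computation of another. A Poisson source keeps adding tasks that are bound to be late, and these prolong the backlog. We determine the worst-case cost of this behavior, exactly for throughput and up to an additive term for AoC.

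### A. Related Work

Earlier work either evaluates a given arrival process or controls the arrivals.

*1) Freshness under a Given Arrival Process.* The Age of Information (AoI) of FCFS queues was analyzed in [2], and tandems of transmission and computation queues were studied in [3], among others. Our model and both metrics come from [1], which is the closest work.

*2) Controlled Arrivals.* Sun et al. [4] showed that a source with feedback may benefit from waiting. Threshold waiting rules for one server were derived by Arafa, Yates and Poor [5] when late jobs are aborted, and by Pan et al. [6] when deliveries can fail. The quadratic potential in Appendix B is modeled on these rules.

For two hops, Arafa and Ulukus [7] reduced a deterministic energy-harvesting problem to a single hop. Zhu and Gong [8] designed AoI policies that overlap transmission and processing.

Simple and sophisticated controls have also been compared for revenue [9] and for social welfare [10] in queues. Our constant comes from maximizing $\rho(1-\rho)$, as in Kleinrock's power criterion [11]. We know of no earlier comparison between open-loop and optimal feedback sources for the AoC.

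### B. Contributions

We first assign to the tandem an *effective service time* that depends on the deadline (see Lemma 1). It gives a lower bound on the AoC and an upper bound on the throughput of every release policy (see Theorem 1).

We then show that the same quantity governs Poisson sources. They come within a factor of four of the throughput bound, and within a factor of four plus an additive term of the AoC bound (see Theorem 2). Merging the two stages into one server would give only a factor of eight, because overlap can double the release rate. The effective service time accounts for this overlap on both sides of the comparison.

Next, we construct networks in which no open-loop source, whether periodic, batched or randomized, improves on the factor four (see Theorem 3). Finally, we show that Poisson sources have no constant guarantee on parallel dependency graphs with correlated service times (see Proposition 1). Such graphs are among the extensions proposed in [1].

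Section II gives the model. Sections III and IV treat arbitrary policies and Poisson sources, Section V gives the constructions, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Definitions

Task $k\ge1$ has transmission delay $S_k\ge 0$ and computation delay $C_k\ge 0$. The pairs $(S_k,C_k)$ are i.i.d. copies of $(S,C)$, whose two coordinates may be dependent. Fix a deadline $0<w<\infty$ and write
$$L=S+C,\qquad \ell=\mathbb E L,\qquad p=\Pr(L\le w).$$

**Assumption 1.** $\mathbb ES>0$, $\mathbb EL^2<\infty$, and $p>0$.

The network starts empty, and tasks are released at times $0\le\tau_1\le\tau_2\le\cdots\le\infty$. Task $k$ leaves the transmitter at $e_k$ and completes at $\tau_k'$, where $e_0=\tau_0'=0$ and
$$e_k=\max\{\tau_k,e_{k-1}\}+S_k,\qquad \tau'_k=\max\{e_k,\tau'_{k-1}\}+C_k .$$
The task is *valid* if $\tau_k'-\tau_k\le w$. As in [1, Sec. IV], invalid tasks receive full service.

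**Definition 1** (AoC [1]). The AoC at time $t$ is
$$c(t)=t-\max\big(\{0\}\cup\{\tau_k:\ k\text{ is valid},\ \tau'_k\le t\}\big).$$
We let $K(t)$ be the number of valid tasks completed by time $t$.

**Definition 2** (Policies). Let $\mathcal F_k$ be generated by an independent random seed and by $(S_j,C_j)_{j\le k}$. A *policy* is a release sequence in which each $\tau_k$ is $\mathcal F_{k-1}$-measurable. It is *open-loop* if every $\tau_k$ is $\mathcal F_0$-measurable.

This class contains every causal feedback rule. It even lets the source learn both delays of a task as soon as the task is released.

The average AoC and the computation throughput of a policy $\pi$ are
$$\Theta(\pi)=\liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^tc(x)\,dx,\qquad \Xi(\pi)=\limsup_{t\to\infty}\frac{\mathbb EK(t)}t .$$
These conventions favor the policy. Our achievability bounds also hold with $\liminf$ and $\limsup$ exchanged.

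| Notation | Meaning |
|---|---|
| $\Theta^*$, $\Xi^*$ | infimum of $\Theta$ and supremum of $\Xi$ over all policies |
| $\Theta_{\rm P}$, $\Xi_{\rm P}$ | the same over Poisson sources, with the rate tuned separately for each metric |

### B. Two Elementary Bounds

Let $F(x)$ be the time from $x$ until the first completion of a valid task released after $x$. Every $x\in[z-c(z),z]$ satisfies $x+F(x)>z$. Integrating over $z\le t$ gives
$$\int_0^tc(z)\,dz\le\int_0^tF(x)\,dx. \tag{1}$$

Suppose a policy works in i.i.d. rounds that begin and end with an empty network. Let a round have mean length $\bar d$, have length at most $d_{\max}\le\infty$, and contain a valid task with probability $\gamma$. The renewal-reward theorem, Wald's identity and (1) give
$$\Xi\ge\gamma/\bar d,\qquad \Theta\le d_{\max}+\bar d/\gamma. \tag{2}$$
The *stop-and-wait* policy $\tau_{k}=\tau_{k-1}'$ has $\bar d=\ell$ and $\gamma=p$.

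## III. Bounds for All Policies

We first define the effective service time. We then use it to turn any policy for the tandem into a schedule for a single server.

### A. Effective Service Time

Suppose a task finds the transmitter idle and a backlog $u$ at the computational node. Its delay is $\max\{u,S\}+C$, so it is valid with probability $p\,q(u)$, where
$$q(u)=\Pr(w-C\ge u\mid L\le w).$$
In particular, $q(0)=1$ and $q(u)=0$ for $u>w$. When its transmission ends, the backlog is $(u-S)^++C$.

Let $\mathcal L$ be the set of nondecreasing 1-Lipschitz functions $f$ on $[0,\infty)$ with $f(0)=0$. For $f\in\mathcal L$, put
$$\Delta_f(u)=S+f\big((u-S)^++C\big)-f(u).$$
One can read $f(u)$ as the part of the backlog that cannot be hidden behind later transmissions. Then $\Delta_f(u)$ is the time charged to the task. Monotonicity and the Lipschitz property give
$$0\le f(u+C)-f(u)\le\Delta_f(u)\le L. \tag{3}$$

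**Lemma 1.** Under Assumption 1, there are $\psi\in\mathcal L$ and $m\in[\max\{\mathbb ES,\mathbb EC\},\ell]$ such that $\psi'\ge1-q$ almost everywhere and
$$m\,q(u)\le\mathbb E\Delta_\psi(u)\le m\qquad\text{for all }u\ge0. \tag{4}$$

*Proof.* See Appendix A. ∎

We fix such a pair and call $m$ the effective service time. The left inequality in (4) says that each valid task costs at least $m/p$ time units on average, whatever the policy. The right inequality says that even a badly timed task costs at most $m$ on average.

### B. The General Bound

**Lemma 2.** Under Assumption 1, let $f\in\mathcal L$, and let $Y(u)$ be a measurable function of $(u,S,C)$ with $0\le Y(u)\le\Delta_f(u)$. Suppose that $s>0$ and $g\ge0$ satisfy
$$ps\,q(u)\le\mathbb EY(u)\le ps,\qquad \mathbb E[Y(u)^2]\ge pg\qquad(0\le u\le w).$$
Then $\Xi^*\le1/s$ and $\Theta^*\ge\sqrt{s^2+g}$.

**Theorem 1.** Under Assumption 1,
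$$\Xi^*\le\frac pm,\qquad \Theta^*\ge\theta:=\sqrt{\frac{m^2}{p^2}+\frac{\mathbb E[((L-w)^+)^2]}p}.$$

*Proof.* Appendix B proves Lemma 2 and Theorem 1. ∎

## IV. Poisson Sources

We bound the performance of a Poisson source and compare it with Theorem 1. We then specialize to exponential delays.

### A. General Service Times

**Lemma 3.** Under Assumption 1, let $f\in\mathcal L$ and $b\in[0,w]$ satisfy $f'(u)\ge1-q(u)1_{\{u\le b\}}$ almost everywhere. Suppose that $\mathbb E\Delta_f(u)\le ps$ and $\mathbb E[\Delta_f(u)^2]\le p\bar g$ for all $u\ge0$. Then, for every $y>0$, the Poisson source of rate $\lambda=1/(p(s+y))$ has
$$\Xi\ge\frac y{(s+y)^2},\qquad \Theta\le\Big(1+\frac sy\Big)\Big(s+y+b+\frac{\bar g}{2y}\Big). \tag{5}$$

**Theorem 2.** Under Assumption 1, the Poisson source of rate $1/(2m)$ has $\Xi\ge p/(4m)$, and the one of rate $1/(m+p\theta)$ has $\Theta\le4(\theta+w)$. Moreover,
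$$\boxed{\ \Xi^*\le4\,\Xi_{\rm P},\qquad \Theta_{\rm P}\le4\,\Theta^*+\min\{4w,\ 2\ell/p\}.\ } \tag{6}$$
The additive term is at most $6\ell$, and $\Theta_{\rm P}/\Theta^*\le\min\{8,\,4+12p\}$. If $C\equiv0$, the additive term can be dropped.

*Proof.* Appendix C proves Lemma 3 and Theorem 2. ∎

**Remark 1.** Let $S=C=1$ and $w=2$. Releasing one task per unit time gives throughput 1, twice that of stop-and-wait. A Poisson source of rate $\lambda$ has throughput $\lambda(1-\lambda)^+$. The first inequality in (6) is therefore an equality in this network.

### B. M/M/1-M/M/1 Systems

Let $S$ and $C$ be independent exponentials with rates $\mu_t$ and $\mu_c$. For $\lambda<\min\{\mu_t,\mu_c\}$, the stationary delay $T$ is a sum of independent exponentials with rates $\mu_t-\lambda$ and $\mu_c-\lambda$ [12]. By the ergodic theorem, the throughput is $\lambda\Pr(T\le w)$. For larger rates it is zero.

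This is the closed form $\hat\Xi$ given as an approximation in [1, Prop. 1]. By Theorem 2, no policy has throughput above $4\max_\lambda\hat\Xi$.

**Remark 2.** The throughput factor is sharp within this family. We have $\Pr(T\le w)\le(\mu_t-\lambda)\mu_cw^2/2$, and $p\sim\mu_t\mu_cw^2/2$ as $w\to0$. Hence $\Xi_{\rm P}\le(1+o(1))p\mu_t/4$. Stop-and-wait achieves $p/\ell$, and $\ell\to1/\mu_t$ as $\mu_c\to\infty$.

## V. Limits of the Guarantee

The first construction shows that the factor four is caused by the lack of feedback, whatever arrival process is used. The second shows that the guarantee does not extend to general task graphs.

### A. Arbitrary Open-Loop Sources

In Remark 1, a periodic source is optimal. To defeat all open-loop sources at once, we spread the load evenly over many time scales. For an integer $N\ge3$, let
$$\Pr(S>y)=\frac{1_{\{y<N-1\}}}{(1+y)\ln N},\qquad y\ge0. \tag{7}$$
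Then $\mathbb ES=1$. Call task $k$ *unblocked* if $e_{k-1}\le\tau_k+1$.

**Lemma 4.** There are constants $\kappa_N\to1/4$ and $b_N<\infty$ with the following property. Under (7), for any deterministic release sequence and any interval of length $x$, the expected number of unblocked tasks released in the interval is at most $\kappa_Nx+b_N$.

**Theorem 3.** For every $\varepsilon>0$, there is a network satisfying Assumption 1, with $S$ and $C$ bounded and independent, in which $w+\ell\le\varepsilon\Theta^*$ and every open-loop policy $\pi$ satisfies
$$\Xi^*\ge(4-\varepsilon)\,\Xi(\pi),\qquad \Theta(\pi)\ge(4-\varepsilon)\,\Theta^*.$$

*Proof.* Appendix D proves Lemma 4 and Theorem 3. ∎

Neither factor in (6) can thus be lowered. This remains true if the Poisson source is replaced by the best open-loop source, and the additive term by any fixed multiple of $w+\ell$.

### B. Extension: Parallel Dependency Graphs

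In a parallel dependency graph, each task enters several chains of FCFS nodes and completes when it has left all of them. A task waits for its turn at every node, even where its own service time is zero. The service vectors are i.i.d. across tasks, but their coordinates may be dependent.

**Proposition 1.** For every integer $J\ge1$ and every $\varepsilon>0$, there is such a network with $(J+1)(2^J+1)$ nodes in which $w\le\varepsilon\Theta^*$ and
$$\Xi^*\ge\frac J7\,\Xi_{\rm P},\qquad \Theta_{\rm P}\ge\frac J{13}\,\Theta^*.$$

*Proof.* See Appendix E. ∎

## VI. Conclusion and Future Directions

In the two-stage FCFS network of [1] with a hard deadline, control of the release times improves the throughput of the best Poisson source by at most a factor of four. The same holds for the average AoC, up to six mean service times. No open-loop source has a better worst-case factor. These results do not cover networks that abort or reorder tasks, such as the preemptive multi-source model of [1, Sec. V].

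Two questions remain. First, we have not shown that the additive term in (6) can be removed for two stages, so the supremum of the pure ratio $\Theta_{\rm P}/\Theta^*$ is only located in $[4,8]$. Second, we do not know the sharp factor for three or more stages in series.

## Appendix A: Proof of Lemma 1

**Step 1.** We treat one threshold $v\in[0,w]$. The function constructed below is the relative value function of the rule that releases a task as soon as the transmitter is idle and the backlog is at most $v$.

Let $\mathcal L_v$ consist of the functions in $\mathcal L$ with slope 1 on $[v,\infty)$. This set is convex, and it is compact in the uniform distance by the Arzelà–Ascoli theorem. For $f\in\mathcal L_v$, the function
$$(Gf)(u)=\mathbb E\big[S+f((u-S)^++C)\big]$$
is nondecreasing and 1-Lipschitz. Hence
$$f\ \longmapsto\ \big(u\mapsto (Gf)(\min\{u,v\})-(Gf)(0)+(u-v)^+\big)$$
maps $\mathcal L_v$ continuously into itself. Schauder's theorem gives a fixed point $\psi_v$. Put
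$$m_v=(G\psi_v)(0)=\mathbb ES+\mathbb E\psi_v(C)\in[\mathbb ES,\ell].$$

For $u\le v$, the fixed-point equation gives $\mathbb E\Delta_{\psi_v}(u)=m_v$. For $u>v$, it gives
$$\mathbb E\Delta_{\psi_v}(u)=m_v+(G\psi_v)(u)-(G\psi_v)(v)-(u-v)\le m_v.$$
For $u>v$, (3) also gives $\mathbb E\Delta_{\psi_v}(u)\ge\mathbb EC\ge m_v-\mathbb ES$. Therefore $m_v\ge\mathbb EC$, and
$$m_v-1_{\{u>v\}}\mathbb ES\le\mathbb E\Delta_{\psi_v}(u)\le m_v\qquad(u\ge0). \tag{8}$$

**Step 2.** We average over thresholds. Let $Z\in[0,w]$ have the law of $w-C$ given $L\le w$, so that $q(u)=\Pr(Z\ge u)$. Suppose first that $Z$ takes finitely many values. Set
$$\psi=\sum_v\Pr(Z=v)\psi_v,\qquad m=\sum_v\Pr(Z=v)m_v.$$
Then $\psi'(u)\ge\Pr(Z<u)=1-q(u)$ almost everywhere. Averaging (8) and using $\mathbb ES\le m$, we obtain
$$m\ge\mathbb E\Delta_\psi(u)\ge m-(1-q(u))\mathbb ES\ge m\,q(u).$$

**Step 3.** For general $Z$, round it up to a multiple of $w/n$ and apply Step 2. The resulting tail functions $q_n$ converge to $q$ at every point, because $q$ is left-continuous. By compactness, the corresponding pairs in $\mathcal L_w\times[\max\{\mathbb ES,\mathbb EC\},\ell]$ converge along a subsequence to some $(\psi,m)$. Inequality (4) passes to the limit. So does the inequality $\psi(u_2)-\psi(u_1)\ge\int_{u_1}^{u_2}(1-q)$ for $u_1<u_2$. ∎

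## Appendix B: Proofs of Lemma 2 and Theorem 1

**Step 1.** We build a virtual single server. Fix a policy and replace $\tau_k$ by $\max\{\tau_k,e_{k-1}\}$. The result is again a policy, with the same completion times and no earlier timestamps. Neither metric worsens, so we may assume $\tau_k\ge e_{k-1}$.

Let $u_k=(\tau'_{k-1}-\tau_k)^+$. Given $\mathcal F_{k-1}$, task $k$ is valid with probability $\phi_k=p\,q(u_k)$. Let $Y_k$ be $Y(u_k)$ evaluated at $(S_k,C_k)$, and put
$$A_k=\tau_k+f(u_k),\qquad B_k=A_k+Y_k,\qquad A_0=B_0=0.$$
Since $Y\le\Delta_f$, we have $B_k\le e_k+f(\tau_k'-e_k)$. The function $x\mapsto x+f((\tau_k'-x)^+)$ is nondecreasing. Comparing its value at $e_k$ with its values at $\tau_{k+1}$ and $\tau_k'$ gives
$$\tau_k\le A_k\le B_k\le\min\{A_{k+1},\tau_k'\}.$$

The intervals $[A_k,B_k)$ are therefore disjoint. Let $\tilde c$ be the age process in which each valid task has timestamp $A_k$ and is delivered at $B_k$. Then $\tilde c\le c$.

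**Step 2.** We bound the throughput. Fix $t$, and let $n$ be the number of $k\ge1$ with $A_k\le t$. The event $\{k\le n\}$ belongs to $\mathcal F_{k-1}$. Since $A_k\ge S_1+\dots+S_{k-1}$, the elementary renewal theorem gives $\mathbb En=O(t)$.

Let $D=(B_n-t)^+$ and $t'=t+D$. By (3), $D\le\max_{k\le n}(S_k+C_k)$. Thus, for every $a>0$,
$$\mathbb ED^2\le a^2+\mathbb En\cdot\mathbb E[L^21_{\{L>a\}}],$$
and so $\mathbb ED^2=o(t)$. Now
$$\mathbb EK(t)\le\mathbb E\sum_{k\le n}\phi_k\le\frac1s\,\mathbb E\sum_{k\le n}Y_k\le\frac{t+\mathbb ED}s.$$
This proves $\Xi\le1/s$.

**Step 3.** We bound the area under $\tilde c$. Delete the tasks $k>n$, which leaves $\tilde c$ unchanged on $[0,t]$. Put $\vartheta=\sqrt{s^2+g}$ and $\beta=\vartheta-s$, so that $g=2s\beta+\beta^2$. Define
$$\Phi(r)=sr-\tfrac12\big((\beta-r)^+\big)^2.$$
It satisfies $r-\vartheta+\Phi'(r)=(r-\beta)^+$.

Let $R_k=A_k-A_j$, where $j$ is the last valid task before $k$, or $j=0$ if there is none. The variable $R_k$ is $\mathcal F_{k-1}$-measurable. During $[A_k,B_k)$, the process $\tilde c$ rises from $R_k$ to $R_k+Y_k$. If task $k$ is valid, it then drops to $Y_k$, and $\Phi(\tilde c)$ drops by at most $sR_k+\beta^2/2$. Simultaneous drops are taken in index order. Hence
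$$\int_0^{t'}(\tilde c(x)-\vartheta)\,dx+\Phi(\tilde c(t'))-\Phi(0)\ge\sum_{k\le n}\Gamma_k, \tag{9}$$
where
$$\Gamma_k=\int_0^{Y_k}(R_k+x-\beta)^+dx-1_{\{k\text{ valid}\}}\big(sR_k+\beta^2/2\big).$$

We claim that $\mathbb E[\Gamma_k\mid\mathcal F_{k-1}]\ge0$. This is clear if $u_k>w$, since the task is then invalid. Otherwise, the conditional mean of the integral is at least
$$(R_k-\beta)\,\mathbb E[Y_k\mid\mathcal F_{k-1}]+pg/2.$$

- If $R_k\ge\beta$, this is at least $\phi_k[(R_k-\beta)s+g/2]=\phi_k(sR_k+\beta^2/2)$.
- If $R_k<\beta$, it is at least $p[(R_k-\beta)s+g/2]=p(sR_k+\beta^2/2)$, and $p\ge\phi_k$.

The claim follows. The sum in (9) is integrable, because $R_k\le t$ for $k\le n$ and $\mathbb En<\infty$. Its mean is therefore nonnegative.

**Step 4.** We remove the boundary terms. Let $I(t)=\mathbb E\int_0^tc(x)\,dx$. On $[t,t']$ we have $\tilde c\le c(t)+D$. Taking expectations in (9) gives
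$$\vartheta t\le I(t)+\mathbb E\big[(D+s)(c(t)+D)\big]+\beta^2/2.$$
Since $c$ starts at zero and grows at most at unit rate, $\mathbb E[c(t)^2]\le2I(t)$. Along any sequence of times on which $I(t)=O(t)$, the Cauchy–Schwarz inequality shows that the middle term is $o(t)$. Hence $\Theta\ge\vartheta$, which proves Lemma 2.

**Step 5.** We prove Theorem 1. The function $\psi$ is 1-Lipschitz and has slope 1 beyond $w$. Hence $\psi(x)\ge x-w+\psi(w)$ for all $x\ge0$. For $u\le w$, this gives
$$\Delta_\psi(u)\ge S+C-w+\psi(w)-\psi(u)\ge L-w.$$
By (3), $\Delta_\psi(u)\ge(L-w)^+$. Now apply Lemma 2 with $f=\psi$, $Y=\Delta_\psi$, and
$$s=m/p,\qquad g=\mathbb E[((L-w)^+)^2]/p. \tag{10}$$
∎

## Appendix C: Proofs of Lemma 3 and Theorem 2

Let $U(t)$ be the time the transmitter needs to clear the tasks released by time $t$. Let $U(t)+V(t)$ be the time the whole network needs. Between releases, $U$ decreases at unit rate while $V$ stays fixed. Once $U=0$, $V$ decreases at unit rate to zero. A release maps $(U,V)$ to $(U+S,(V-S)^++C)$, and the delay of that task is the new value of $U+V$.

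Define
$$H=U+f(V),\qquad Q=1_{\{U=0,\,V\le b\}}\,q(V),\qquad \rho=\lambda ps=\frac s{s+y}.$$
Between releases, $dH/dt\le-1+Q$ almost everywhere. This includes the empty state, where $Q=1$. At a release, $H$ jumps by $\Delta_f(V)$.

By (3), $H$ is dominated by a square-integrable compound Poisson process. For fixed $x$ and any bounded stopping time $\sigma\ge x$, compensating the jumps gives
$$(1-\rho)\,\mathbb E[\sigma-x]+\mathbb EH(\sigma)\le\mathbb EH(x)+\mathbb E\int_x^\sigma Q(z)\,dz. \tag{11}$$
Call a task *good* if it is valid and is released when $U=0$ and $V\le b$. Good releases have intensity $\lambda pQ$.

**Step 1.** We bound the throughput. Take $x=0$ and $\sigma=t$ in (11). The expected number of good releases by time $t$ is at least $\lambda p(1-\rho)t=ty/(s+y)^2$. All of them complete by $t+w$. This proves the first bound in (5).

**Step 2.** We bound $F(x)$. Let $\sigma$ be the first good release after $x$, and apply (11) to $\min\{\sigma,x+j\}$. At most one good release occurs in this interval, so the last term of (11) is at most $1/(\lambda p)=s+y$. Letting $j\to\infty$ and using Fatou's lemma,
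$$(1-\rho)\,\mathbb E[\sigma-x]+\mathbb EH(\sigma)\le\mathbb EH(x)+s+y.$$
The function $u-f(u)$ is nondecreasing and is constant beyond $b$. The task released at $\sigma$ therefore has delay at most $H(\sigma)+b-f(b)$. It follows that
$$\mathbb EF(x)\le\frac{\mathbb EH(x)+s+y+b-f(b)}{1-\rho}. \tag{12}$$

**Step 3.** We bound the time average of $H$. Let $W=(H-f(b))^+$. If $W>0$, then $Q=0$. Between releases, $W^2$ thus decreases at rate at least $2W$. At a release, it increases by at most $2W\Delta_f(V)+\Delta_f(V)^2$. Hence
$$0\le\mathbb E[W(t)^2]\le\int_0^t\big(-2(1-\rho)\,\mathbb EW(x)+\lambda p\bar g\big)\,dx.$$
Since $\lambda p/(1-\rho)=1/y$, we obtain
$$\frac1t\int_0^t\mathbb EH(x)\,dx\le f(b)+\frac{\bar g}{2y}.$$
Together with (1) and (12), this proves Lemma 3.

**Step 4.** We apply Lemma 3 with $f=\psi$, $b=w$, and $s,g$ as in (10). Write $\Delta=\Delta_\psi(u)$. Since $0\le\Delta\le L$,
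$$\Delta^2\le((\Delta-w)^+)^2+2w\Delta\le((L-w)^+)^2+2w\Delta.$$
By (4), we may take $\bar g=g+2ws$.

The choice $y=s$ gives rate $1/(2m)$ and $\Xi\ge p/(4m)$.

Next choose $y=\theta$, which gives rate $1/(m+p\theta)$, and put $a=s/\theta\le1$. Then $g=\theta^2(1-a^2)$, and (5) becomes
$$\Theta\le(1+a)^2\Big(\frac{3-a}2\,\theta+w\Big)\le2(1+a)\theta+4w\le4(\theta+w).$$
The second inequality uses $(1+a)(3-a)\le4$. By Theorem 1, $\Xi^*\le4\Xi_{\rm P}$ and $\Theta_{\rm P}\le4\Theta^*+4w$.

**Step 5.** We derive the other additive bound. Put
$$s_0=\ell/p,\qquad g_0=\mathbb EL^2/p,\qquad \theta_0=\sqrt{s_0^2+g_0}.$$
Apply Lemma 3 with $f(u)=u$, $b=0$, $s=s_0$, $\bar g=g_0$ and $y=\theta_0$. The calculation of Step 4, without the terms in $w$, gives $\Theta_{\rm P}\le2(\theta_0+s_0)$.

For $f(u)=u/2$, we have $\Delta_f(u)=S+(C-\min\{u,S\})/2\ge L/2$. Lemma 2 with $Y=L/2$, $s=s_0/2$ and $g=g_0/4$ gives $\Theta^*\ge\theta_0/2$. Hence $\Theta_{\rm P}\le4\Theta^*+2\ell/p$, which completes (6).

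If $C\equiv0$, Lemma 2 with $f=0$ and $Y=L$ gives $\Theta^*\ge\theta_0$. In that case $\Theta_{\rm P}\le4\Theta^*$.

**Step 6.** If $p\ge1/3$, then $2\ell/p\le6\ell$. If $p<1/3$, then Markov's inequality $w(1-p)\le\ell$ gives $4w\le6\ell$. Finally, $\Theta^*\ge m/p\ge\ell/(2p)$. Thus $2\ell/p\le4\Theta^*$ and $6\ell\le12p\,\Theta^*$, which gives the ratio bound. ∎

## Appendix D: Proofs of Lemma 4 and Theorem 3

Put $\Lambda=\ln N$, $\eta=(2\ln\Lambda+3)/\Lambda$, and $\alpha_n=(\ln n)/\Lambda$ for $1\le n\le N$. Every $o(1)$ below depends only on $N$ and tends to zero as $N\to\infty$. We take $N$ large. For the remaining $N$, the first argument in Step 4 gives the lemma with $\kappa_N=2$.

Number the tasks released in the interval $1,2,\dots$. Fix $k>N$, and write
$$x_n=\tau_k-\tau_{k-n},\qquad \Sigma_n=S_{k-1}+\dots+S_{k-n},\qquad\Sigma_0=0.$$
Since $e_{k-1}\ge\tau_{k-n}+\Sigma_n$, an unblocked task $k$ has $\Sigma_n\le x_n+1$ for all $n\le N$.

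**Step 1.** We show that, with probability at least $1-1/N$,
$$\Sigma_{n-1}\ge n(\alpha_n-\eta)-1\qquad\text{for all }n\le N. \tag{13}$$
Fix $n$ and let $z=\Lambda^2/n$, so that $1/z\le N-1$. By (7),
$$1-\mathbb Ee^{-zS}\ge z\int_0^{1/z}\frac{1-zy}{\Lambda(1+y)}\,dy\ge z\,\frac{\ln(1/z)-1}\Lambda=z\gamma,$$
where $\gamma=\alpha_n-\eta+2/\Lambda\le1$. By Chernoff's bound, the $n$th inequality in (13) fails with probability at most
$$\exp\big(z[n(\alpha_n-\eta)-1-(n-1)\gamma]\big)\le e^{-2zn/\Lambda}=N^{-2}.$$
A union bound gives (13).

**Step 2.** Put $y_n=x_n+3-n(\alpha_n-\eta)$. If (13) holds and task $k$ is unblocked, then $S_{k-n}\le y_n-1$ for every $n\le N$. If some $y_n<1$, the task is therefore unblocked with probability at most $1/N$.

Otherwise, (7) gives $\Pr(S>y_n-1)\ge\Lambda^{-1}(1/y_n-1/N)$. By independence,
$$\Pr(k\text{ is unblocked})\le\frac1N+e^{1/\Lambda}e^{-h},\qquad h=\frac1\Lambda\sum_{n\le N}\frac1{y_n}.$$

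**Step 3.** We bound $e^{-h}$ by a linear function of the $x_n$. Let
$$\omega_n=\frac1{2\Lambda n^2(2-\alpha_n)^2}.$$
For continuous $\varphi$, the sums $\sum_{n\le N}\varphi(\alpha_n)/(\Lambda n)$ converge to $\int_0^1\varphi$. Consequently,
$$\sum_n n\omega_n\to\frac14,\qquad \sum_n n\alpha_n\omega_n\to\frac{1-\ln2}2,\qquad \sum_n\sqrt{\frac{\omega_n}\Lambda}\to\frac{\ln2}{\sqrt2}.$$
Also, $\sum_n\omega_n\to0$. The Cauchy–Schwarz inequality gives $h\sum_n\omega_ny_n\ge\big(\sum_n\sqrt{\omega_n/\Lambda}\big)^2$. With $d=\ln2$, it follows that
$$\sum_n\omega_nx_n\ge\frac{1-o(1)}2\Big(\frac{d^2}h+1-d\Big).$$
Moreover,
$$\frac{d^2}h+\frac{(1-d)^2}{1-d}\ge\frac1{h+1-d}\ge e^{d-h}=2e^{-h}.$$
The first inequality is again Cauchy–Schwarz, and the second uses $1+x\le e^x$. In both cases of Step 2, we conclude that
$$\Pr(k\text{ is unblocked})\le\frac1N+(1+o(1))\sum_{n\le N}\omega_n(\tau_k-\tau_{k-n}). \tag{14}$$

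**Step 4.** We sum over the tasks. An unblocked task with $k>2x+3$ has $S_1+\dots+S_{k-1}\le x+1\le(k-1)/2$. Since $S$ is bounded with mean 1, Hoeffding's inequality bounds the sum of these probabilities by a constant depending only on $N$.

The tasks with $k\le N$ contribute at most $N$. For the tasks with $N<k\le2x+3$, use (14) and $\sum_k(\tau_k-\tau_{k-n})\le nx$. They contribute at most
$$(2x+3)/N+(1/4+o(1))\,x.$$
This proves Lemma 4.

**Step 5.** We prove Theorem 3. Take $S$ from (7) and $w=1/N$. Independently of $S$, let $C=0$ with probability $r$, and $C=2/N$ otherwise. Then $p\ge r(1-1/\Lambda)$, $\ell\le1+2/N$ and $L\le N$. Applying (2) to stop-and-wait gives
$$\Xi^*\ge(1-o(1))\,r,\qquad \Theta^*\le N+(1+o(1))/r.$$

Fix an open-loop policy and condition on its seed. A valid task must be unblocked and have $C_k=0$. The set of unblocked tasks is independent of $(C_k)_k$. Lemma 4 therefore gives $\Xi(\pi)\le\kappa_Nr$.

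For $x<t$, let $X$ be the number of unblocked tasks released in $[t-x,t]$. By Jensen's inequality,
$$\Pr(c(t)>x)\ge\mathbb E(1-r)^X\ge(1-r)^{\kappa_Nx+b_N}.$$
Integrating over $x$ gives
$$\Theta(\pi)\ge\frac{(1-r)^{b_N}}{\kappa_N|\ln(1-r)|}.$$
For fixed $N$, the right side is asymptotic to $1/(\kappa_Nr)$ as $r\to0$.

Choosing $N$ large and then $r$ small gives both ratios. By Theorem 1, $\Theta^*\ge m/p\ge1/r$, so $w+\ell\le\varepsilon\Theta^*$ for small $r$. ∎

## Appendix E: Proof of Proposition 1

Let $n=2^J$, $w=1$ and $0<r\le2^{-J}$. The network has chains $0,\dots,J$, each with $n+1$ nodes. For $1\le j\le J$, a task is *ordinary of class $j$* with probability $2^{-j}$, and *urgent of class $j$* with probability $r2^{-j}$. Otherwise it is ordinary of class 0. The nonzero service times are as follows.

- Every ordinary task needs $1/n$ at each node of chain 0, so it is never valid.
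- An ordinary task of class $j\ge1$ also needs $1/n$ at each of the first $n$ nodes of chain $j$.
- An urgent task of class $j$ needs time 1 at the last node of chain $j$.

**Step 1.** Consider a Poisson source of rate $\lambda$. An urgent task of class $j$ can be valid only if no ordinary task of class $j$ was released in the preceding unit of time. After time 1, valid releases thus have mean rate at most
$$r\sum_{j=1}^J\lambda2^{-j}e^{-\lambda2^{-j}}\le2r.$$
Here we used $ye^{-y}\le2\int_{y/2}^ye^{-z}dz$. Hence $\Xi_{\rm P}\le2r$. Also, $\Pr(c(t)\le x)\le2rx$ for $x\le t-1$, which gives $\Theta_{\rm P}\ge1/(4r)$.

**Step 2.** Consider the policy that releases $n$ tasks spaced $1/n$ apart, waits for the network to empty, and repeats. Keep $J$ fixed and let $r\to0$. A round always lasts at most $n+2$, and it lasts exactly 2 if it has no urgent task. Its mean length is therefore $2+O(r)$.

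Suppose the first urgent task of a round has class $j$, and no ordinary task of class $j$ precedes it in that round. It then finds chain $j$ empty. Each predecessor leaves all chains within $1+1/n$ of its own release, and hence within time 1 of the urgent task's release. The urgent task is therefore valid. A round thus contains a valid task with probability at least
$$r\sum_{j=1}^J\sum_{i=0}^{n-1}2^{-j}(1-2^{-j})^i-O(r^2)\ge rJ(1-e^{-1})-O(r^2).$$

For small $r$, (2) gives $\Xi^*\ge0.31\,rJ$ and $\Theta^*\le1/(0.31\,rJ)$. Comparison with Step 1 proves both ratios.

**Step 3.** It remains to check that $\Theta^*\to\infty$ as $r\to0$. Fix any policy and an interval $[t-x,t]$ with $x<t$. Once $\lceil n(x+1)\rceil+1$ ordinary tasks have been released in this interval, the first node of chain 0 stays busy beyond time $t+1$. No later release in the interval can then be valid.

A valid release in the interval therefore requires an urgent task among its first $\lceil n(x+1)\rceil+1$ releases. Each release is urgent with conditional probability at most $r$. Hence
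$$\Pr(c(t)\le x)\le r\big(n(x+1)+2\big).$$
Taking $x=r^{-1/2}$ shows that $\Theta^*\to\infty$, so $w\le\varepsilon\Theta^*$ for small $r$. ∎
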